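\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\p}{\partial}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ttt}{{\mathtt t}}
\newcommand{\bfV}{\mathbf V}
\newcommand{\clB}{\mathcal B}
\newcommand{\clE}{\mathcal E}
\newcommand{\clF}{\mathcal F}
\newcommand{\clP}{\mathcal P}
\newcommand{\clQ}{\mathcal Q}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}

\begin{document}
\title[Steady flows hidden from vorticity sensors]{Steady 2D Navier--Stokes flows hidden from sensors with locally supported vorticity}
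\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vorticity of a forced two-dimensional Navier--Stokes flow is not determined by its values outside a small disc. Given any disc in a bounded convex polygon, under Lions boundary conditions, we construct a time-independent force with two distinct steady states that are both irrotational outside the disc. The force is supported in the disc and has any prescribed finite smoothness. We then take rescaled copies of a vorticity sensor with nonzero mean, one in each cell of a uniform partition of a rectangle or a triangle. The number of them needed to estimate all flows with Grashof number at most~$G$ is of exact order~$G$, for large~$G$. The lower bound holds for every observer, and this order is attained by the explicit observer of Rodrigues and Seifu.
\end{abstract}

\maketitle

\section{Introduction}
Consider a fluid in a bounded convex polygon $\Omega\subset\R^2$, with velocity $y_\ttt$ and pressure $p_\ttt$ solving
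\begin{subequations}\label{NS}
\begin{align}
&\tfrac{\p}{\p t}y_\ttt-\nu\Delta y_\ttt+\langle y_\ttt\cdot\nabla\rangle y_\ttt+\nabla p_\ttt=f,\qquad \diver y_\ttt=0,\\
&(y_\ttt\cdot\mathbf n)|_{\p\Omega}=0,\qquad(\curl y_\ttt)|_{\p\Omega}=0.\label{Lions}
\end{align}
\end{subequations}
Here $\nu>0$ is the viscosity, $f$ is the body force, $\mathbf n$ is the outward normal, and~\eqref{Lions} are the Lions boundary conditions. Our sign conventions are
\[
\curl y\coloneqq\p_2y_1-\p_1y_2,\qquad \curl^*\psi\coloneqq(-\p_2\psi,\p_1\psi).
\]
The state space $\bfV$ consists of the solenoidal fields in $W^{1,2}(\Omega)^2$ tangent to $\p\Omega$, with norm $\norm{y}{\bfV}\coloneqq\norm{\curl y}{L^2}$. The vorticity $w_\ttt\coloneqq\curl y_\ttt$ gives back the velocity as $y_\ttt=\curl^*A^{-1}w_\ttt$, where $A$ is $-\Delta$ with Dirichlet conditions.

\subsection{Estimation from local vorticity measurements}
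Rodrigues and Seifu~\cite{RS} stabilize~\eqref{NS} with actuators $\curl^*A^{-1}\varphi_j$, whose vorticities $\varphi_j$ have small supports. They also read their closed-loop system as an observer, which recovers $y_\ttt$ from the outputs $(w_\ttt,\varphi_j)_{L^2}$. Their sensors may occupy an arbitrarily small area, but are spread over the whole domain on a fine grid.

We ask whether this spreading is necessary. \emph{If the vorticity is measured exactly, for all time, everywhere except in one small disc, is the flow determined?}

There are reasons to expect so. The velocity on any open set determines a regular flow, by unique continuation~\cite{FL,BCD}. For the Stokes system the same holds for the vorticity, which then solves a heat equation. However, the difference $z=w-w_\ttt$ of two Navier--Stokes vorticities solves
\begin{equation}\label{diff}
\dot z+\nu Az+y\cdot\nabla z+\curl^*(A^{-1}z)\cdot\nabla w_\ttt=0,
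\end{equation}
and the last term is nonlocal in $z$. We show that it can stop the diffusive spreading of $z$ completely.

\subsection{The main nonobservability result}
The answer is negative, already for steady flows.

\begin{mainresult}\label{MR:pair}
For each integer $n\ge0$ there is a constant $\Gamma_n$, depending only on $n$, with the following property. Let $\Omega$ be a bounded convex polygon, $B\subset\Omega$ an open disc of radius $\rho$, $\nu>0$, and $\varphi\in L^2(\Omega)$. Then there is a time-independent force $f\in C^n_{\rm c}(B)^2$ for which~\eqref{NS} has two steady solutions $(y_\pm,p_\pm)$, with $y_\pm\in\bfV\cap C^{n+2}(\Omega)^2$, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item the vorticities $w_\pm$ are distinct, have compact support in $B$ and zero mean, and satisfy $(w_+,\varphi)_{L^2}=(w_-,\varphi)_{L^2}$;
\item in $\Omega\setminus\overline B$ we have $y_-=-y_+$ and $p_-=p_+$, and $y_+$ vanishes on no open subset of it;
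\item $\norm{f}{L^2}\le\Gamma_n\nu^2\rho^{-2}$ and $\norm{\nabla w_\pm}{L^2}\le\Gamma_n\nu\rho^{-2}$.
\end{enumerate}
\end{mainresult}

Outside the disc the two flows run in opposite directions, with the same vorticity, pressure, and speed. One further sensor $\varphi$, which may see the inside of the disc, does not separate them either.

\subsection{On applications to observer design}\label{sS:obs}
Let now $\Omega$ be a rectangle or a triangle, partitioned into $M^2$ cells $\Omega_j=S_j(\Omega)$, where each $S_j$ is a similarity of ratio $1/M$. Fix a profile $\phi$ and put one sensor in each cell:
\begin{equation}\label{sensors}
\phi\in L^2(\Omega),\quad{\textstyle\int_\Omega}\phi\ne0,\qquad\varphi_j\coloneqq\phi\circ S_j^{-1}\mbox{ in }\Omega_j,\quad\varphi_j\coloneqq0\mbox{ elsewhere}.
\end{equation}
This includes the families used in~\cite{RS} for these domains. The profile $\phi=1$ measures the circulation around each cell. For a gain $\kappa>0$, the observer of~\cite{RS} produces the estimate $y=\curl^*A^{-1}w$, where
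\begin{equation}\label{obs}
\dot w+\nu Aw+y\cdot\nabla w=\curl f-\kappa\nu M^4\sum_{j=1}^{M^2}(w-w_\ttt,\varphi_j)_{L^2}\,\varphi_j;
\end{equation}
see Section~\ref{sS:sensors}. We measure the size of the flow by a number $G>0$, through one of the conditions
\begin{equation}\label{G}
\norm{f}{L^\infty(\R_+,L^2)}\le\nu^2G,\qquad\qquad\norm{\nabla w_\ttt}{L^\infty(\R_+,L^2)}\le\nu G.
\end{equation}
In the first, $G$ bounds the Grashof number up to a factor depending on $\Omega$. The second corresponds to the standing assumption of~\cite{RS}.

\begin{mainresult}\label{MR:count}
Let $\Omega$ be a rectangle or a triangle, with the sensors~\eqref{sensors}. There are positive constants $c_*,C_*,\kappa_*$, depending only on $(\Omega,\phi)$, such that the following holds for all $\nu,G,\mu>0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $M^2\le c_*G$, then some time-independent force has two distinct steady states with the same outputs, each satisfying both conditions in~\eqref{G}. Hence no estimate computed from $\nu$, $f$, and the outputs converges to the state in both cases.
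\item If $0<\kappa\le\kappa_*$ and $\kappa M^2\ge C_*(G+\nu^{-1}\mu)$, and if at least one condition in~\eqref{G} holds, then for all initial states in $\bfV$ the observer~\eqref{obs} satisfies
\begin{equation}\label{decay}
\norm{y(t)-y_\ttt(t)}{\bfV}\le C\ee^{-\mu(t-s)}\norm{y(s)-y_\ttt(s)}{\bfV},\qquad t\ge s\ge0,
\end{equation}
with $C$ independent of $t$, $s$, and $y(0)$.
\end{enumerate}
\end{mainresult}

Thus, for large $G$, the least number of these sensors that serves all flows satisfying~\eqref{G} has exact order $G$. The proof in~\cite{RS} requires $M^2$ to be at least of order $G^2$; on the other hand, it gives~\eqref{decay} with $C=1$, which we do not claim. If the $\varphi_j$ are seen as vorticities of actuators, (b) is also a stabilization result.

\subsection{Further literature}
On the torus, Jones and Titi~\cite{JT} proved that $O(G)$ modes, nodes, or volume elements are determining. General interpolants are treated in~\cite{CJT}, and the observer of~\cite{AOT} converges for mesh sizes $h$ with $h^{-2}\gtrsim G(1+\log(1+G))$. These are upper bounds, and (b) is a bound of the same kind. The classical lower bound on the number of degrees of freedom is the smaller order $G^{2/3}$ for the dimension of the attractor~\cite{Liu}, which is sharp up to a logarithm~\cite{CFT}. Part (a) shows that vorticity sensors do need the order $G$, even for steady forces.

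Assimilation of vorticity and local circulation data is studied numerically in~\cite{FJJT}. Different flows fitting the same sparse vorticity data, over a finite time window, are computed in~\cite{CZ}. For velocity data on a subdomain see~\cite{BBJ}. We know of no earlier example of distinct solutions of~\eqref{NS}, with the same force, whose vorticities agree outside a disc.

Several tools are borrowed. Correcting a solution of an underdetermined equation within a fixed support, by studying the overdetermined adjoint, is the gluing method of Corvino~\cite{Cor}; see also~\cite{Del}. Lemma~\ref{L:codim} rests on the classical principle that operators without common complex characteristics satisfy a Korn-type inequality~\cite{Smi}. Nonunique Leray solutions in three dimensions were transplanted to bounded domains in~\cite{ABC}, by a gluing argument that does not confine the vorticity. Finally, $L^{4/3}$ is a standard space for planar vorticity; see, e.g.,~\cite{BA}.

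\subsection{Contents and general notation}
Section~\ref{S:setting} introduces a bilinear equation for two stream functions. Section~\ref{S:core} solves it in the whole plane, by separation of variables. A boundary destroys the separation, and Section~\ref{S:pair} shows that the resulting error can be removed without letting any vorticity escape. Main Result~\ref{MR:count} is proved in Section~\ref{S:count}, and Section~\ref{S:final} contains remarks.

We write $(r,\theta)$ for polar coordinates, $B_R\coloneqq\{|x|<R\}$, and $\{a,b\}\coloneqq\p_1a\,\p_2b-\p_2a\,\p_1b=\curl^*a\cdot\nabla b$. The integral $\int a\{b,c\}$ is invariant under cyclic permutations if one of the functions has compact support. The value of $C$ may change from line to line.

\section{Functional setting and families of sensors}\label{S:setting}
\subsection{Function spaces}
Put $H\coloneqq L^2(\Omega)$ and $V\coloneqq W^{1,2}_0(\Omega)$, with $\norm{w}{V}\coloneqq\norm{\nabla w}{L^2}$. Forces belong to $L^2_{\rm loc}([0,\infty),H^2)$, where $H^2=H\times H$. The vorticities $w_\ttt$ and $w$ are the usual weak solutions, which lie in $L^2((0,T),V)\cap W^{1,2}((0,T),V')$ for each $T>0$. In a bounded convex domain, $A^{-1}$ maps $L^p$ boundedly into $W^{2,p}$ for $1<p\le2$; see~\cite{Fro}. By the Sobolev embedding,
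\begin{equation}\label{BS}
\norm{\curl^*A^{-1}z}{L^4}\le C_\Omega\norm{z}{L^{4/3}}.
\end{equation}

The construction takes place in the disc $D\coloneqq B_2$. Let $Z^j\coloneqq W_0^{j,2}(D)$, with elements extended by zero to $\R^2$, and let $\dot Z^j$ be its subspace of functions with zero mean. The norm of the dual $W^{-j,2}(D)$ of $Z^j$ is denoted by $|\cdot|_{-j}$. All norms on $D$ are taken rotation invariant. By Bogovski\u\i's theorem~\cite[Sect.~III.3]{Gal}, $\diver\colon(Z^{j+1})^2\to\dot Z^j$ has a bounded right inverse. Duality gives the Ne\v cas inequality
\begin{equation}\label{Necas}
|\xi|_{-j}\le C\left(|\nabla\xi|_{-j-1}+|\xi|_{-j-1}\right),\qquad\xi\in W^{-j,2}(D),\quad j\ge0.
\end{equation}
The Newtonian potential is $N\zeta\coloneqq-\frac1{2\pi}\log|\cdot|*\zeta$, so that $-\Delta N\zeta=\zeta$.

\subsection{Pairs of steady states}
For $\nu=1$, a steady stream function $\psi_\pm$ satisfies $\Delta^2\psi_\pm-\{\psi_\pm,\Delta\psi_\pm\}=\curl f$. If $\psi_\pm=\Psi\pm\psi$, the two left-hand sides differ by $2\clB(\Psi,\psi)$, where
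\begin{equation}\label{B}
\clB(\Psi,\psi)\coloneqq\Delta^2\psi-\{\Psi,\Delta\psi\}-\{\psi,\Delta\Psi\}.
\end{equation}
We shall solve $\clB(\Psi,\psi)=0$ with $\Psi$ and $\Delta\psi$ supported in $\overline D$. Expanding $\Delta\{\psi,\Psi\}$ by the Leibniz rule gives
\begin{equation}\label{B2}
\clB(\Psi,\psi)=-\Delta\bigl(-\Delta\psi+\{\psi,\Psi\}\bigr)+2\sum_{l=1}^2\p_l\{\p_l\psi,\Psi\}.
\end{equation}
Let $\clQ\coloneqq\operatorname{span}\{1,x_1,x_2,|x|^2\}$. On a connected open set, these are exactly the real functions whose Hessian is everywhere a multiple of the identity.

\begin{lemma}\label{L:moments}
If $\Psi\in Z^4$, $\psi\in W^{5,2}(D)$, and $\Delta\psi\in\dot Z^3$, then $\clB(\Psi,\psi)$ is orthogonal to $\clQ$ in $L^2(D)$.
\end{lemma}
\begin{proof}
Test~\eqref{B2} with $\xi\in\clQ$. The first term gives zero, because $\Delta\xi$ is constant and $-\Delta\psi+\{\psi,\Psi\}\in\dot Z^3$. The second gives $-2\int\Psi\sum_l\{\p_l\xi,\p_l\psi\}$, and this sum is a multiple of $\p_2\p_1\psi-\p_1\p_2\psi=0$.
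\end{proof}

\subsection{The sensors}\label{sS:sensors}
We check that~\eqref{obs} is the system in~\cite{RS}. Take $\widetilde\phi\in V$ with $(\widetilde\phi,\phi)_H\ne0$ and define $\widetilde\varphi_j$ from it as in~\eqref{sensors}. The injection in~\cite{RS} is $-\lambda P^*AP(w-w_\ttt)$, where $P$ projects onto the span of the $\widetilde\varphi_j$ along the orthogonal complement of the $\varphi_j$. The cells being disjoint,
\[
Pz=\sum_j\frac{(z,\varphi_j)_H}{(\widetilde\varphi_j,\varphi_j)_H}\widetilde\varphi_j,\qquad
P^*APz=\frac{|\widetilde\phi|_V^2}{(\widetilde\phi,\phi)_H^2}\,M^4\sum_j(z,\varphi_j)_H\varphi_j.
\]
So $\kappa\nu$ is a fixed multiple of $\lambda$.

\section{A radial vortex with a confined neutral mode}\label{S:core}
For a real $b\in C_{\rm c}^\infty(\frac12,1)$ and a complex function $g=g(r)$, set
\[
\Psi_b(x)\coloneqq-\int_r^\infty sb(s)\,\dd s,\qquad\psi_g(x)\coloneqq\re\bigl(rg(r)\ee^{\ii\theta}\bigr),\qquad Lg\coloneqq g''+\tfrac3rg'=r^{-3}(r^3g')'.
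\]
Then $\Delta\psi_g=\psi_{Lg}$, $\{\Psi_b,\cdot\}=b\,\p_\theta$, and $\{\Delta\Psi_b,\cdot\}=(Lb)\p_\theta$. Since $bLg-gLb=r^{-3}(r^3(bg'-b'g))'$, we obtain
\begin{equation}\label{sep}
\clB(\Psi_b,\psi_g)=\re\bigl(r^{-2}\ee^{\ii\theta}\,(r^3\clE(b,g))'\bigr),\qquad\clE(b,g)\coloneqq(Lg)'-\ii(bg'-b'g).
\end{equation}
The equation $\clE(b,g)=0$ is equivalent to the system
\begin{equation}\label{ode}
Lg=h-\ii bg,\qquad h'=2\ii bg',
\end{equation}
which makes sense for every real $b\in L^1(\frac12,1)$, extended by zero. Let $(g_b,h_b)$ be its solution on $(0,\infty)$ that equals $(r^{-2},0)$ for $r\ge1$. To the left of the support of $b$, the function $Lg_b$ is constant, and therefore
\begin{equation}\label{evans}
g_b=e(b)r^{-2}+c+c'r^2,\qquad e(b)=\tfrac18r^4\bigl(h_b-\tfrac4rg_b'\bigr).
\end{equation}
System~\eqref{ode} is linear with coefficients affine in $b$, so $e\colon L^1(\frac12,1)\to\C$ is smooth. The function $\psi_{g_b}$ is regular at the origin exactly when $e(b)=0$.

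\begin{lemma}\label{L:core}
There is a real $b_0\in C_{\rm c}^\infty(\frac12,1)$ such that $e(b_0)=0$ and the differential $\dd e(b_0)$ maps the real space $C_{\rm c}^\infty(\frac12,1)$ onto $\C$.
\end{lemma}
\begin{proof}
\emph{Step 1: Riccati variables.} If complex functions $q,J$ satisfy
\begin{equation}\label{ric}
q'=J-2q^2-\tfrac3rq-\ii b,\qquad J'=qJ-3q^3-\tfrac6rq^2,\qquad(q,J)(1)=(-2,4),
\end{equation}
then substitution shows that $g=\exp\int_1^rq$ and $h=(J-q^2)g$ solve~\eqref{ode}, with $(g,g',h)(1)=(1,-2,0)$. Now $b$ appears only in the imaginary part of the first equation. We may thus prescribe $\im q$, solve the other three real equations, and \emph{define} $b$ by the remaining one.

We do so in a thin layer. For $\tau\in C^\infty_{\rm c}(0,1)$ real and $\varepsilon>0$ small, put
\[
r=1-\varepsilon^2\sigma,\quad\sigma\in[0,1],\qquad q=a+\ii\varepsilon^{-1}\tau,\qquad J=X+\ii\varepsilon^{-1}Y,
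\]
and $b=0$ outside the layer. With a dot for $\frac{\dd}{\dd\sigma}$, the three equations are
\begin{equation}\label{layer}
\begin{split}
\dot a&=-2\tau^2-\varepsilon^2\bigl(X-2a^2-\tfrac3ra\bigr),\\
\dot X&=\tau Y-9a\tau^2-\tfrac6r\tau^2-\varepsilon^2\bigl(aX-3a^3-\tfrac6ra^2\bigr),\\
\dot Y&=-3\tau^3-\varepsilon^2\bigl(aY+\tau X-9a^2\tau-\tfrac{12}ra\tau\bigr),
\end{split}
\end{equation}
with $(a,X,Y)(0)=(-2,4,0)$. By~\eqref{evans}, evaluated at $r=1-\varepsilon^2$,
\begin{equation}\label{eLambda}
e(b)=\tfrac18r^4g(r)\bigl(\Lambda_1+\ii\varepsilon^{-1}\Lambda_2\bigr),\qquad\Lambda\coloneqq\bigl(X-a^2-\tfrac4ra,\;Y\bigr)\big|_{\sigma=1},\qquad g(r)\ne0.
\end{equation}

\emph{Step 2: the limit system.} System~\eqref{layer} is regular at $\varepsilon=0$. There, $a=-2-2\int_0^\sigma\tau^2$ and $Y=-3\int_0^\sigma\tau^3$, while $X-a^2-4a$ starts at $8$ and has derivative $\tau Y+(2-5a)\tau^2$. Hence
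\[
\Lambda_1=8+12m+5m^2-3I,\qquad\Lambda_2=-3\int_0^1\tau^3,
\]
where $m\coloneqq\int_0^1\tau^2$ and $I\coloneqq\int_0^1\tau(\sigma)\bigl(\int_0^\sigma\tau^3\bigr)\dd\sigma$.

There is $\tau_0\in C_{\rm c}^\infty(0,1)$ with $\int\tau_0^3=0$ and $3I>5m^2$. Indeed, take $0\le\vartheta\in C_{\rm c}^\infty(0,1)$ with $\int\vartheta^3=1$ and, for $j\ge2$ and $\delta>0$, let
\[
\tau_0(\sigma)\coloneqq j\vartheta(j^3\sigma)+\delta\vartheta(3\sigma-1)-\bigl(1+\tfrac13\delta^3\bigr)^{1/3}j\vartheta\bigl(j^3(1-\sigma)\bigr).
\]
The three supports are disjoint and $\int\tau_0^3=0$. The primitive of $\tau_0^3$ is bounded uniformly in $j$, and is at least $1$ on $(\frac13,\frac23)$. As $j\to\infty$, the two outer terms tend to zero in $L^2$, so $m\to\frac13\delta^2\int\vartheta^2$ and $\liminf I\ge\frac13\delta\int\vartheta$. We fix $\delta$ small and then $j$ large.

Now take $\tau=\alpha\tau_0+\beta\tau_0^2$, and let $m,I$ refer to $\tau_0$. For $\beta=0$ we have $\Lambda_2=0$ and $\Lambda_1=8+12m\alpha^2-(3I-5m^2)\alpha^4$, which has a simple zero $\alpha_0>0$. At $(\alpha_0,0)$ we also have $\p_\beta\Lambda_2=-9\alpha_0^2\int\tau_0^4\ne0$. So $(\alpha,\beta)\mapsto\Lambda$ has a zero with invertible Jacobian.

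\emph{Step 3: conclusion.} By smooth dependence on $(\varepsilon,\alpha,\beta)$ and the implicit function theorem, such a zero persists for small $\varepsilon>0$. Fix one such $\varepsilon<\frac12$ and let $b_0$ be the corresponding function. By~\eqref{eLambda}, $e(b_0)=0$ and $\dd e(b_0)$ maps $L^1(\frac12,1)$ onto $\C$. It then maps any dense subspace onto $\C$.

Near $\sigma=0$ and $\sigma=1$ we have $\tau=0$, so $b_0=\varepsilon^{-1}Y$ and $\dot Y=-\varepsilon^2aY$. As $Y(0)=Y(1)=0$, the function $b_0$ vanishes near both ends of the layer. Hence $b_0\in C_{\rm c}^\infty(\frac12,1)$.
\end{proof}

From now on,
\[
\Psi_0\coloneqq\Psi_{b_0},\qquad\psi_0\coloneqq\psi_{g_{b_0}},\qquad W_0\coloneqq-\Delta\Psi_0,\qquad\zeta_0\coloneqq-\Delta\psi_0.
\]
These functions are smooth in $\R^2$ and $\clB(\Psi_0,\psi_0)=0$. The functions $\Psi_0,W_0,\zeta_0$ have compact support in $B_1$, and $\psi_0=x_1/|x|^2$ for $|x|\ge1$. Moreover, $\zeta_0$ is odd, $\psi_0=N\zeta_0$ by Liouville's theorem, and $\int x_1\zeta_0=2\pi$ by Green's formula.

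\section{Proof of the main nonobservability result}\label{S:pair}
Fix an integer $k\ge3$. In a bounded domain, the stream function of $\zeta$ is $N\zeta$ plus a harmonic function. Let therefore $\mathfrak K$ be the Banach space of bounded operators $K\colon\dot Z^0\to W^{k+3,2}(D)$ with harmonic values. The heart of the proof is the following persistence result.

\begin{theorem}\label{T:glue}
There is $\delta_k>0$ and a continuous map $K\mapsto(\zeta[K],\Psi[K])\in\dot Z^{k+1}\times Z^{k+2}$, defined and bounded for $\norm{K}{\mathfrak K}<\delta_k$, such that
\[
\clB\bigl(\Psi[K],(N+K)\zeta[K]\bigr)=0\quad\mbox{in }D,\qquad{\textstyle\int}x_1\zeta[K]\ne0.
\]
Furthermore, $\zeta[R_\pi KR_\pi]=-R_\pi\zeta[K]$, where $R_\omega$ denotes composition with the rotation by the angle~$\omega$.
\end{theorem}

\subsection{Choice of the unknowns}
We write $\Psi=\Psi_0+\Theta$ and $\psi=(N+K)\zeta$. In view of~\eqref{B2}, we replace the unknown $\zeta$ by
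\begin{equation}\label{eta}
\eta\coloneqq\zeta+\{(N+K)\zeta,\Theta\}.
\end{equation}
Let
\[
\mathcal X\coloneqq\dot Z^{k+2}\times Z^{k+2},\qquad\mathcal Y\coloneqq\{F\in Z^k\mid F\perp\clQ\mbox{ in }L^2(D)\}.
\]
The operator $N+K$ maps $\dot Z^{k+1}$ into $W^{k+3,2}(D)$, and $Z^{k+1}$ is an ideal in the algebra $W^{k+1,2}(D)$. So, for $(\eta,\Theta,K)$ near $(\zeta_0,0,0)$ in $\mathcal X\times\mathfrak K$, a Neumann series solves~\eqref{eta} for $\zeta\in\dot Z^{k+1}$, with smooth dependence on the data. Applying~\eqref{B2} to $\Theta$, we get
\[
\clF(\eta,\Theta,K)\coloneqq\clB(\Psi,\psi)=-\Delta\eta+2\sum_l\p_l\{\p_l\psi,\Theta\}+\{\Psi_0,\zeta\}+\{\psi,W_0\}.
\]
Each term lies in $Z^k$. By Lemma~\ref{L:moments}, $\clF$ is a smooth map into $\mathcal Y$, and $\clF(\zeta_0,0,0)=0$. At this point its differential $T\colon\mathcal X\to\mathcal Y$ with respect to $(\eta,\Theta)$ is
\begin{subequations}
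\begin{align}
T(\eta,\Theta)&=-\Delta\eta+2\sum_l\p_l\{\p_l\psi_0,\Theta\}+\{\Psi_0,\zeta\}+\{N\zeta,W_0\}\label{T1}\\
&=-\Delta\zeta+\{\Psi_0,\zeta\}+\{N\zeta,W_0\}+\{\Theta,\zeta_0\}-\{\psi_0,\Delta\Theta\},\label{T2}
\end{align}
\end{subequations}
where now $\zeta=\eta-\{\psi_0,\Theta\}$.

\subsection{Surjectivity of the linearization}
\begin{lemma}\label{L:codim}
The range of $T$ is closed and has finite codimension in $Z^k$.
\end{lemma}
\begin{proof}
Let $\chi$ be smooth, with $\chi=0$ for $|x|\le\frac54$ and $\chi=1$ for $|x|\ge\frac32$. Define
\[
\clP\coloneqq\sum_l\{\p_l\psi_0,\p_l\,\cdot\,\}=(\p_1^2\psi_0-\p_2^2\psi_0)\,\p_1\p_2-(\p_1\p_2\psi_0)(\p_1^2-\p_2^2)
\]
and $S\colon Z^{k+2}\times Z^{k+2}\to Z^k$ by $S(\eta,\Theta)\coloneqq-\Delta\eta+2\chi\clP\Theta$. In the expression~\eqref{T1} for $T(\eta,\chi\Theta)$ we have $\zeta=\eta$ near the support of $\Psi_0$. Hence $T(\eta,\chi\Theta)-S(\eta,\Theta)$ is bounded from $\mathcal X$ into $Z^{k+1}$, and so compact into $Z^k$. Having closed range of finite codimension is preserved by compact perturbations and by restriction to a closed hyperplane. It thus suffices to prove this property for $S$. By Peetre's lemma, applied to the adjoint of $S$, it follows from the estimate
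\begin{equation}\label{korn}
|\xi|_{-k}\le C\left(|\Delta\xi|_{-k-2}+|\chi\clP\xi|_{-k-2}+|\xi|_{-k-1}\right),\qquad\xi\in W^{-k,2}(D).
\end{equation}

Interior elliptic regularity bounds $|(1-\chi)\xi|_{-k}$ by the right-hand side. For $|x|\ge1$, the Hessian of $\psi_0=x_1/|x|^2$ is trace free and nonzero, so the symbol of $\clP$ does not vanish at $(1,\pm\ii)$. The symbols $s_\Delta$ and $s_\clP$ are therefore coprime quadratic forms. The map $(\ell_1,\ell_2)\mapsto\ell_1s_\Delta+\ell_2s_\clP$, from pairs of linear forms to cubic forms, is then injective, hence bijective. Consequently, for every derivative $\p^\gamma$ of order three,
\[
\p^\gamma(\chi\xi)=Q_1\Delta\xi+Q_2(\chi\clP\xi)+Q_3\xi,
\]
where $Q_1,Q_2$ have order one, $Q_3$ has order two, and all have coefficients in $C^\infty(\overline D)$. So the right-hand side of~\eqref{korn} bounds $|\p^\gamma(\chi\xi)|_{-k-3}$. By three applications of~\eqref{Necas}, it bounds $|\chi\xi|_{-k}$.
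\end{proof}

\begin{lemma}\label{L:onto}
The operator $T$ maps $\mathcal X$ onto $\mathcal Y$.
\end{lemma}
\begin{proof}
Let $\xi\in W^{-k,2}(D)$ annihilate the range. By Lemma~\ref{L:codim}, it is enough to show that $\xi\in\clQ$. In~\eqref{T2} we may take any $\zeta,\Theta\in C^\infty_{\rm c}(D)$ with $\int\zeta=0$.

\emph{Step 1: the angular mean.} Taking $\Theta=0$ gives
\begin{equation}\label{adj}
-\Delta\xi-\{\Psi_0,\xi\}+N\{W_0,\xi\}=\mbox{constant}\quad\mbox{in }D.
\end{equation}
By elliptic regularity, $\xi\in C^\infty(D)$. Both brackets have zero angular mean, since $\Psi_0$ and $W_0$ are radial. So the angular mean of $\xi$ has constant Laplacian, and belongs to $\clQ$. After subtracting it, we may assume that it vanishes. Applying $-\Delta$ to~\eqref{adj}, we find
\begin{equation}\label{adj4}
\Delta^2\xi+\Delta\{\Psi_0,\xi\}+\{W_0,\xi\}=0\quad\mbox{in }D.
\end{equation}

\emph{Step 2: the angular frequencies other than $\pm1$.} We work in the annulus $\mathcal A\coloneqq\{1<|x|<2\}$. Identify $x$ with $x_1+\ii x_2$ and let $\p,\bar\p$ be the complex derivatives. By~\eqref{adj4}, $\xi$ is biharmonic in $\mathcal A$, so
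\[
\p^2\xi=\bar x\,\alpha+\beta,\qquad\mbox{with $\alpha\coloneqq\bar\p\p^2\xi$ and $\beta$ holomorphic in $\mathcal A$}.
\]
Taking $\zeta=0$ and $\Theta\in C_{\rm c}^\infty(\mathcal A)$ in~\eqref{T2} shows that $\{\xi,\psi_0\}=-2\im(\bar x^{-2}\p\xi)$ is harmonic in $\mathcal A$. That is, $\bar\p(\bar x^{-2}\p^2\xi)=-\bar x^{-3}(\bar x\alpha+2\beta)$ is real. Multiplying by $-|x|^6$, we see that
\[
\varrho\coloneqq x^3(\bar x\alpha+2\beta)
\]
is real. As $\bar\p^2\varrho=0$, we have $\varrho\in\clQ$, say $\varrho=c_0+c_1x+\bar c_1\bar x+c_2x\bar x$. Then $x^3\alpha=\bar\p\varrho=\bar c_1+c_2x$ and $2x^3\beta=c_0+c_1x$, whence
\[
x^2\p^2\xi=\tfrac12c_1+\bigl(\tfrac12c_0x^{-1}+c_2\bar x\bigr)+\bar c_1\bar xx^{-1}.
\]
The three terms have angular frequencies $0$, $-1$, and $-2$, and $x^2\p^2$ commutes with rotations. By Step~1, $c_1=0$.

Let $\xi^\flat$ be $\xi$ with its frequencies $\pm1$ removed. It is real and $\p^2\xi^\flat=0$ in $\mathcal A$, so it agrees there with an element of $\clQ$. Having no frequencies $0$ and $\pm1$, it vanishes in $\mathcal A$. By~\eqref{adj4}, each angular Fourier coefficient of $\xi$ solves a linear ordinary differential equation that is regular on $(0,2)$. Thus $\xi^\flat=0$ in $D$, that is, $\xi=\re(r\gamma(r)\ee^{\ii\theta})$ for some complex function $\gamma$.

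\emph{Step 3: the frequencies $\pm1$.} Let $E\in C_{\rm c}^\infty((0,2),\C)$, and let $g_1$ be the solution of $r^3\clE(b_0,g_1)=E$ that vanishes near $r=2$. Near the origin, $g_1=cr^{-2}+c'+c''r^2$. By Lemma~\ref{L:core} there is $b_1\in C_{\rm c}^\infty(\frac12,1)$ with $\dd e(b_0)b_1=-c$. Let $g_2$ be the derivative of $b\mapsto g_b$ at $b_0$ in the direction $b_1$. It vanishes for $r\ge1$ and cancels the singularity of $g_1$, so $\psi_{g_1+g_2}\in C_{\rm c}^\infty(D)$.

Take $\zeta=-\Delta\psi_{g_1+g_2}$ and $\Theta=\Psi_{b_1}$, so that $N\zeta=\psi_{g_1+g_2}$. Differentiating~\eqref{sep} and the identity $\clE(b,g_b)=0$, we find that~\eqref{T2} equals $\re(r^{-2}E'\ee^{\ii\theta})$. Pairing with $\xi$ gives $\re\int_0^2\bar\gamma E'\,\dd r=0$ for all $E$. Hence $\gamma$ is constant and $\xi\in\clQ$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:glue}}
By Lemma~\ref{L:onto}, $T$ is an isomorphism from $(\ker T)^\perp$ onto $\mathcal Y$. For small $K$, the implicit function theorem gives a locally unique solution $(\eta,\Theta)\in(\zeta_0,0)+(\ker T)^\perp$ of $\clF(\eta,\Theta,K)=0$, continuous in $K$. This defines $\Psi[K]=\Psi_0+\Theta$ and, through~\eqref{eta}, $\zeta[K]$. Since $\zeta[0]=\zeta_0$, boundedness and $\int x_1\zeta[K]\ne0$ hold for $\delta_k$ small.

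The isometry $\mathcal J(\eta,\Theta)\coloneqq(-R_\pi\eta,R_\pi\Theta)$ of $\mathcal X$ fixes $(\zeta_0,0)$, and
\[
\clF(\mathcal J(\eta,\Theta),R_\pi KR_\pi)=-R_\pi\clF(\eta,\Theta,K).
\]
So $\mathcal J$ preserves $\ker T$ and its orthogonal complement. The stated symmetry follows from local uniqueness.\qed

\subsection{Proof of Main Result~\ref{MR:pair}}\label{sS:proofpair}
Take $k=n+3$. We first assume that $\nu=1$ and $B=B_R$, with $R\ge4$ to be chosen depending only on $n$.

For $\zeta\in\dot Z^0$ we have $|N\zeta(x)|\le C|x|^{-1}\norm{\zeta}{L^2}$ for $|x|\ge4$. The function $A^{-1}\zeta-N\zeta$ is harmonic in $\Omega$ and equals $-N\zeta$ on $\p\Omega$. By the maximum principle it is bounded by $CR^{-1}\norm{\zeta}{L^2}$. Let $K\zeta$ be its restriction to $D$. Interior estimates show that $K\in\mathfrak K$ is compact, with norm at most $CR^{-1}$, where $C$ depends only on $k$. We fix $R$ so that this is less than $\delta_k$.

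The operators $K_\omega\coloneqq R_{-\omega}KR_\omega$ have the same norm as $K$. They are norm continuous in $\omega$, because $K$ is compact. By Theorem~\ref{T:glue} and the rotation invariance of $\clB$ and $N$, each pair
\[
\zeta\coloneqq R_\omega\zeta[K_\omega],\qquad\Psi\coloneqq R_\omega\Psi[K_\omega]
\]
satisfies $\int x\zeta\ne0$ and $\clB(\Psi,\psi)=0$, with $\psi\coloneqq A^{-1}\zeta$. This equation holds in all of $\Omega$, since $\Psi\in Z^{k+2}$ and $\zeta\in Z^{k+1}$. The functions $\zeta$ obtained for $\omega=0$ and $\omega=\pi$ are opposite. By the intermediate value theorem, we can choose $\omega$ so that $(\zeta,\varphi)_H=0$.

Now define
\[
\psi_\pm\coloneqq\Psi\pm\psi,\qquad y_\pm\coloneqq\curl^*\psi_\pm,\qquad w_\pm\coloneqq-\Delta\Psi\pm\zeta,\qquad f_\pm\coloneqq\curl^*w_\pm+w_\pm\nabla\psi_\pm.
\]
Then $w_\pm\in\dot Z^{n+3}$ and $f_\pm\in(Z^{n+2})^2$, which gives the stated regularity, the boundary conditions, and~(i). From $\langle y_\pm\cdot\nabla\rangle y_\pm=\frac12\nabla|y_\pm|^2+w_\pm\nabla\psi_\pm$ we get
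\[
-\Delta y_\pm+\langle y_\pm\cdot\nabla\rangle y_\pm-\tfrac12\nabla|y_\pm|^2=f_\pm.
\]
Moreover $\curl(f_+-f_-)=2\clB(\Psi,\psi)=0$, so $f_+-f_-=\nabla\varpi$ with $\varpi=0$ outside $D$. Thus both fields solve~\eqref{NS}, with
\[
f\coloneqq f_+,\qquad p_+\coloneqq-\tfrac12|y_+|^2,\qquad p_-\coloneqq-\tfrac12|y_-|^2+\varpi.
\]
Outside $D$ we have $y_\pm=\pm\curl^*\psi$ and $p_+=p_-$. If $\nabla\psi$ vanished on an open subset of the connected set $\Omega\setminus\overline D$, the harmonic function $\psi$ would be constant on that set. Green's formula would then give $\int x\zeta=0$. This proves~(ii). The norms of $f$ and $\nabla w_\pm$ in $L^2$ are bounded in terms of $n$ alone.

In general, let $x_0$ be the center of $B$ and $\ell\coloneqq\rho/R$. Apply the above in $\ell^{-1}(\Omega-x_0)$, with the function $\varphi(x_0+\ell\,\cdot)$. Evaluate the resulting velocities, pressures, and force at $\ell^{-1}(x-x_0)$, and multiply them by $\nu\ell^{-1}$, $\nu^2\ell^{-2}$, and $\nu^2\ell^{-3}$, respectively. We obtain solutions in $\Omega$ with viscosity $\nu$. The $L^2$-norms of $f$ and $\nabla w_\pm$ are multiplied by $\nu^2\ell^{-2}$ and $\nu\ell^{-2}$, which gives~(iii).\qed

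\section{Proof of the result on the number of sensors}\label{S:count}
\subsection{Proof of Main Result~\ref{MR:count}(a)}
Let $\rho_\Omega$ be the inradius of $\Omega$. Apply Main Result~\ref{MR:pair} with $n=0$, $\varphi=\varphi_1$, and a disc $B\subset\Omega_1$ of radius $\rho_\Omega/M$. The first outputs of $y_+$ and $y_-$ agree, and all the others vanish. By~(iii), both bounds in~\eqref{G} hold if $M^2\le c_*G$, with $c_*\coloneqq\rho_\Omega^2/\Gamma_0$.\qed

\subsection{Dissipativity of the output injection}
For (b) we estimate the vorticity error in $L^{4/3}$, where~\eqref{BS} controls the nonlocal term in~\eqref{diff} without any help from the diffusion. Write $[s]^a\coloneqq|s|^a\sign s$.

\begin{lemma}\label{L:cell}
There are $C_0,C_1>0$, depending only on $(\Omega,\phi)$, such that for all $M$ and $u\in V$,
\[
M^2\norm{u}{H}^2\le C_0\norm{u}{V}^2+C_1M^4\sum_j([u]^{3/2},\varphi_j)_H([u]^{1/2},\varphi_j)_H.
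\]
\end{lemma}
\begin{proof}
The functional $\Phi(u)\coloneqq([u]^{3/2},\phi)_H([u]^{1/2},\phi)_H$ is continuous and homogeneous of degree two on $W^{1,2}(\Omega)$, with $|\Phi(u)|\le C\norm{u}{W^{1,2}}^2$. Let $C_1\coloneqq2|\Omega|(\int\phi)^{-2}$. We claim that, for some $C_0$,
\[
\norm{u}{H}^2\le C_0\norm{\nabla u}{L^2}^2+C_1\Phi(u),\qquad u\in W^{1,2}(\Omega).
\]
Otherwise there are $u_i$ with $\norm{u_i}{H}=1$ and $i\norm{\nabla u_i}{L^2}^2+C_1\Phi(u_i)<1$. The bound on $\Phi$ forces $\nabla u_i\to0$ in $L^2$. A subsequence then converges in $W^{1,2}$ to a constant $\pm|\Omega|^{-1/2}$, so $C_1\Phi(u_i)\to2$, a contradiction. To finish, apply the claim to each $u\circ S_j$ and sum over $j$.
\end{proof}

\subsection{Proof of Main Result~\ref{MR:count}(b)}
Each condition in~\eqref{G} implies that, for some constant $D_\ttt\ge0$,
\begin{equation}\label{avg}
\int_s^t\norm{w_\ttt}{V}^2\le D_\ttt+\nu^2G^2(t-s),\qquad\mbox{hence}\qquad\int_s^t\norm{w_\ttt}{V}\le\frac{D_\ttt}{2\nu G}+\nu G(t-s).
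\end{equation}
This is clear for the second condition. For the first, use the enstrophy inequality $\frac{\dd}{\dd t}\norm{w_\ttt}{H}^2+\nu\norm{w_\ttt}{V}^2\le\nu^3G^2$, which also shows that $\norm{w_\ttt}{H}$ is bounded.

Let $z\coloneqq w-w_\ttt$, $v\coloneqq\curl^*A^{-1}z$, and $u\coloneqq[z]^{2/3}$. We have
\begin{equation}\label{err}
\dot z+\nu Az+y\cdot\nabla z+\kappa\nu M^4\sum_j(z,\varphi_j)_H\varphi_j=-v\cdot\nabla w_\ttt.
\end{equation}
Test with $[z]^{1/3}$. The transport term vanishes and, in the sense of distributions in time,
\begin{multline}\label{Lp}
\tfrac34\tfrac{\dd}{\dd t}\norm{u}{H}^2+\tfrac34\nu\norm{u}{V}^2+\kappa\nu M^4\sum_j([u]^{3/2},\varphi_j)_H([u]^{1/2},\varphi_j)_H\\
\le\norm{v}{L^4}\norm{w_\ttt}{V}\norm{z}{L^{4/3}}^{1/3}\le C_\Omega\norm{w_\ttt}{V}\norm{u}{H}^2,
\end{multline}
where we used~\eqref{BS} and $\norm{u}{H}^2=\norm{z}{L^{4/3}}^{4/3}$. To justify this step, test instead with the Lipschitz function $z(\delta+z^2)^{-1/3}$ of $z$. The diffusion term is then at least $\frac34\nu\norm{u_\delta}{V}^2$, where $u_\delta\coloneqq\frac23\int_0^z(\delta+s^2)^{-1/6}\dd s$. Let $\delta\to0$, using weak lower semicontinuity for this term and dominated convergence for the others.

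Set $\kappa_*\coloneqq3C_1/(4C_0)$. For $\kappa\le\kappa_*$, Lemma~\ref{L:cell} and~\eqref{Lp} give
\[
\tfrac34\tfrac{\dd}{\dd t}\norm{u}{H}^2\le\bigl(C_\Omega\norm{w_\ttt}{V}-C_1^{-1}\kappa\nu M^2\bigr)\norm{u}{H}^2.
\]
With $C_*\coloneqq C_1\max\{1,C_\Omega\}$, Gronwall's inequality and~\eqref{avg} yield
\begin{equation}\label{Lpdecay}
\norm{z(t)}{L^{4/3}}\le C\ee^{-\mu(t-s)}\norm{z(s)}{L^{4/3}}\le C\ee^{-\mu(t-s)}\norm{z(s)}{H}.
\end{equation}

It remains to return to the norm of $H$. Test~\eqref{err} with $z$. The injection term is nonnegative, and $|(v\cdot\nabla w_\ttt,z)_H|\le C\norm{z}{L^{4/3}}\norm{w_\ttt}{V}\norm{z}{V}$. Since $V$ is compactly embedded in $H$, we also have $3\mu\norm{z}{H}^2\le\nu\norm{z}{V}^2+C\norm{z}{L^{4/3}}^2$. By Young's inequality,
\[
\tfrac{\dd}{\dd t}\norm{z}{H}^2+3\mu\norm{z}{H}^2\le C\bigl(1+\norm{w_\ttt}{V}^2\bigr)\norm{z}{L^{4/3}}^2.
\]
Inserting~\eqref{Lpdecay} and integrating, we arrive at
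\[
\norm{z(t)}{H}^2\le\ee^{-2\mu(t-s)}\norm{z(s)}{H}^2\left(1+C\int_s^t\ee^{-\mu(t-t')}\bigl(1+\norm{w_\ttt(t')}{V}^2\bigr)\dd t'\right).
\]
By~\eqref{avg}, the integral is bounded uniformly in $t$ and $s$. As $\norm{z}{H}=\norm{y-y_\ttt}{\bfV}$, this is~\eqref{decay}.\qed

\section{Concluding remarks and potential developments}\label{S:final}
An unobserved disc of radius comparable to $G^{-1/2}$ can hide the difference between two steady flows from vorticity sensors. A uniform grid of the same order of fineness suffices for exponential state estimation.

\subsection{On other sensors}
Any $N_0$ points of $\Omega$ leave free a disc of radius $cN_0^{-1/2}$, with $c$ depending on $\Omega$. By Main Result~\ref{MR:pair}, pointwise sensors of vorticity, pressure, or speed must therefore number at least a multiple of $G$ to serve all flows satisfying~\eqref{G}, wherever they are placed. In all our lower bounds the force is chosen after the sensors; fewer may suffice for one given force. Velocity sensors do distinguish our two flows, by~(ii), and we obtain no lower bound for them.

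\subsection{On other boundary conditions}
The domain enters Section~\ref{sS:proofpair} only through the small operator $K$. On the torus of side $2R$, the Green function differs from the Newtonian kernel, near the diagonal, by a constant plus a fixed smooth function of $(x-x')/R$. So again $\norm{K}{\mathfrak K}\le CR^{-1}$, and Main Result~\ref{MR:pair} holds for zero-mean periodic flows.

Let $\Pi_h$ be the averaging over the squares of a grid of size $h$ on a fixed torus. By the Poincar\'e inequality and duality, the interpolant $I_hy\coloneqq\curl^*(-\Delta)^{-1}\Pi_h\curl y$ satisfies $\norm{y-I_hy}{L^2}\le Ch\norm{\curl y}{L^2}$, and so is admissible in~\cite{AOT}. If $B$ lies in one square, then $I_hy_+=I_hy_-=0$. Hence, in that class of interpolants, no algorithm can lower the resolution $h^{-2}$ below the order $G$, even for time-independent forces.

With no-slip walls the situation is different. Suppose that two smooth steady flows have the same force, and the same vorticity outside a closed disc contained in $\Omega$. Their difference is irrotational and solenoidal there, and vanishes on $\p\Omega$. It then vanishes outside the disc, hence everywhere by unique continuation~\cite{FL,BCD}.

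\subsection{On smoothness and on the 3D equations}
The constant $\delta_k$ in Theorem~\ref{T:glue} depends on $k$, and we have not proved that the force can be taken in $C^\infty$. It would also be interesting to know whether such pairs exist in three dimensions, where a substitute for the radial vortex of Section~\ref{S:core} is needed.

\end{document}
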